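\documentclass[onecolumn,draftcls,journal]{IEEEtran}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\rms}{\mathrm{rms}}
\newcommand{\calE}{{\cal E}}
\newcommand{\calG}{{\cal G}}
\newcommand{\calR}{{\cal R}}

\begin{document}

\title{Universal One--Bit Watermarking under Sensitivity Attacks:
Exact Limits for Large False--Positive Exponents and for
Noise--Optimum Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We ask how much distortion a blind one--bit watermark can withstand
when the attacker may query the detector polynomially many times. The
embedder, the detector and the secret key are arbitrary, except that
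the detector keeps no memory of past queries and the scheme must work
for white Gaussian hosts of every variance. Let $D$ be the
squared--error embedding distortion and $\lambda$ the false--positive
exponent. For $\lambda\ge\ln 2$, we prove that the optimum robustness
is exactly $De^{-2\lambda}$. A scheme with a public key already
achieves this value, so secrecy gains nothing. For $\lambda<\ln 2$ we
obtain an explicit upper bound, within $0.23$ dB of $De^{-2\lambda}$
when $\lambda\ge0.3$, and the exact value remains open. For every
$\lambda>0$, we prove that the best robustness among schemes that
attain Costa's limit against Gaussian noise is exactly
$D/(1+e^{\lambda})^2$. As a corollary, the universal multi--bit capacity
against decoder queries and attack distortion $D_a\le D/4$ is
$\frac12\ln(D/D_a)$. All the converses rest on one polynomial--time
attack, which needs no description of the scheme. It reproduces the
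effect of Gaussian noise on any memoryless detector, at a cost bounded
by the Wasserstein length of the heat flow.
\end{abstract}

\begin{IEEEkeywords}
Watermarking, watermark security, sensitivity attack, oracle attack,
Fisher information, entropy power.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Costa's theorem on writing on dirty paper \cite{Costa83} has guided the
design of watermarking systems for more than twenty--five years
\cite{Cox99,Chen01,Cohen02}. For one--bit (zero--bit) watermarking, its
message is that an embedder with distortion $D$, and a blind detector
with false--positive probability $e^{-n\lambda}$, can survive Gaussian
noise of any power below
\begin{equation}
\label{eq:costa}
N^*(\lambda)=\frac{D}{e^{2\lambda}-1},
\end{equation}
however strong the host is. This is the power at which
$\frac12\ln(1+D/N^*)=\lambda$. For small $\lambda$ it is much larger
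than $D$.

In many applications, however, the attacker can submit signals to the
detector and observe its decisions. Such {\em sensitivity} (or {\em
oracle}) attacks have broken many specific schemes, and each has
prompted more elaborate detectors. This leaves a basic question: what
replaces (\ref{eq:costa}) for the best possible scheme? To our
knowledge, the only converse in the literature that covers all schemes
is the one obtained by adding noise, which makes no use of the queries.
We first recall the earlier work that bears on this question.

\vspace{0.25cm}

\noindent
{\em Merhav and Sabbag \cite{Merhav08}; Comesa\~na, Merhav and Barni
\cite{CMB08}}: These papers optimize the embedder and the detector
jointly, subject to a guaranteed false--positive exponent and with the
host variance unknown. In the Gaussian case the detector is confined to
second order statistics, and the optimum detection region is a double
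hypercone. Furon \cite{Furon17,Furon19} compares this and other schemes
with Costa--type bounds. The attacker in these works does not consult
the detector, and \cite{CMB08} names security as a direction for further
study. We keep their distortion and false--positive constraints and
their universality in the host variance, and we allow the detector to
use any statistics.

\vspace{0.25cm}

\noindent
{\em Cox and Linnartz \cite{Cox97}; Comesa\~na et al.\ \cite{BNSA}}:
The sensitivity attack was introduced in \cite{Cox97}. The blind Newton
attack of \cite{BNSA} needs no knowledge of the detection function, and
El Choubassi and Moulin \cite{Choubassi07} recover the key for broad
parametric families. Countermeasures include randomized decisions
\cite{Linnartz98,Venkatesan05} and fractal boundaries \cite{Mansour02},
both covered by our results, and detectors that monitor the sequence of
queries \cite{Barni14}, which are not. The attacks just mentioned
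exploit the form or the local regularity of the decision boundary, and
they carry no distortion guarantee for an arbitrary detector.

\vspace{0.25cm}

\noindent
{\em Chen and Wornell \cite{Chen01}}: Quantization index modulation
(QIM) retains some robustness even when the attacker knows the key,
because the watermarked signal lies at a positive distance from the
decision boundary. Our direct results use lattice QIM, with and without
distortion compensation \cite{Chen01,Erez05}. These constructions are
not new. Our contribution is to prove them optimum.

\vspace{0.25cm}

\noindent
{\em Alrabiah et al.\ \cite{Alrabiah24}; Lee and Chang
\cite{Lee26a,Lee26b}}: These works design watermarks for generative
models that resist an adversary with detector access. There the embedder
draws a fresh sample and need not stay close to a given host, so the
tradeoff with $D$ does not arise.

\vspace{0.25cm}

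\noindent
{\em Etesami et al.\ \cite{Etesami20}; Beigi et al.\ \cite{Beigi25}}:
These papers use membership queries to move a typical point of a known
product measure into a given set. We borrow from this line of work the
idea of steering by Monte Carlo estimates of a conditional acceptance
probability. Our starting point, in contrast, is exponentially atypical
for the host, and its law depends on a key unknown to the attacker.

\vspace{0.25cm}

In this paper, we determine the limits exactly in two regimes. The
results concern blind, memoryless detectors, polynomially many queries,
and schemes that must work for every host variance.
\begin{itemize}
\item For $\lambda\ge\ln2$, the largest attack distortion that can be
withstood is $De^{-2\lambda}$ (Theorem~\ref{th:main}). Plain QIM attains
it even if the key is published.
\item For every $\lambda>0$, a scheme that attains (\ref{eq:costa})
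against noise can withstand at most $D/(1+e^\lambda)^2$, which is less
than $D/4$. Distortion--compensated QIM attains this value, again with a
public key (Theorem~\ref{th:costa}).
\end{itemize}
For general schemes with $\lambda<\ln2$, our bounds do not meet. The
upper bound is $D[\frac14-\frac12\ln(2-2e^{-\lambda})]$, which grows
logarithmically in $1/\lambda$, whereas (\ref{eq:costa}) grows linearly.
The converses also hold, up to an arbitrarily small error, for any host
that has a sufficiently strong white Gaussian component.

The idea behind the converses is that noise is a wasteful way to change
a probability law. Adding Gaussian noise moves the law along the heat
flow, whose speed in Wasserstein distance is only half the square root
of the Fisher information \cite{Otto00}. Someone who knew the density
could achieve the same change by transport, as in the probability flow
of diffusion models \cite{Song21}. We show that an attacker who does not
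know the density, but can query the detector, can produce the same
effect on that detector at no greater cost.

Section~\ref{sec:notation} formulates the problem, and
Section~\ref{sec:lattice} gives the direct results. The attack is built
in Section~\ref{sec:attack}, and its distortion is bounded in
Section~\ref{sec:distortion}. Section~\ref{sec:optimum} derives the
exact limits and the multi--bit capacity. Section~\ref{sec:private} shows
that the converse fails for non--blind detection, and
Section~\ref{sec:conclusions} concludes.

\section{Notation and Problem Formulation}
\label{sec:notation}

Vectors in $\reals^n$ are written in bold face, and logarithms are
natural. The symbol $\bv Z$, with or without indices, denotes a standard
Gaussian vector independent of everything introduced before it. We write
$h(\cdot)$ for differential entropy and
$\rms(\bv V)=(\E\|\bv V\|^2/n)^{1/2}$.

A {\em scheme} consists, for each $n$, of a key, an embedder and a
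detector. The key $K$ is an arbitrary random element, independent of the
host $\bv X$. The embedder produces $\bv Y=f(\bv X,K)$, with
$\|\bv Y-\bv X\|^2\le nD$ always. The detector is a measurable function
$a_K:\reals^n\to[0,1]$. On input $\bv s$, it declares the watermark
present with probability $a_K(\bv s)$, independently from query to
query. A deterministic detector corresponds to the indicator of a
detection region. The false--positive exponent is
\[
E_{fp}=\liminf_{n\to\infty}-\frac1n\ln\E\,a_K(\bv X).
\]

An {\em attacker} receives $\bv Y$, queries the detector adaptively at a
number of points that is polynomial in $n$, and outputs $\bv S$. Only
the output is charged for distortion. On a given host, the scheme {\em
withstands} $D_a$ if, for every attacker,
\[
\Pr\{\|\bv S-\bv Y\|^2\le nD_a\mbox{ and the detector rejects }\bv S\}
\to0 .
\]
It {\em survives} noise of power $N$ if
$\E\,a_K(\bv Y+\sqrt N\bv Z)\to1$.

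A property of a scheme holds {\em universally} if it holds for
$\bv X\sim{\cal N}(0,\sigma_X^2I)$ for every $\sigma_X^2>0$. We call a
scheme {\em admissible} if $E_{fp}\ge\lambda$ universally, and {\em
noise--optimum} if, in addition, it universally survives every
$N<N^*(\lambda)$. Our aim is to evaluate
\begin{align*}
D^*(\lambda)&=\sup\{D_a:\mbox{ some admissible scheme universally
withstands }D_a\},\\
D^\circ(\lambda)&=\sup\{D_a:\mbox{ some noise--optimum scheme
universally withstands }D_a\}.
\end{align*}
The attack will apply to a wider class of hosts. We call $\bv X$ {\em
$\sigma$--smooth} if $\bv X=\bv X_0+\bv G$, where
$\bv G\sim{\cal N}(0,\sigma^2I)$ is independent of $\bv X_0$, and
$\bv X_0$ is arbitrary with a finite second moment. Running times count
real arithmetic operations, Gaussian samples and queries.

We use two known facts about the heat flow. Let $\bv Y$ have a finite
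second moment, let $p_t$ be the density of $\bv Y_t=\bv Y+\sqrt t\bv Z$,
and let
\[
J(t)=\frac1n\E\|\nabla\ln p_t(\bv Y_t)\|^2,\qquad t>0 .
\]

\noindent
{\em Fact 1.} We have $\nabla\ln p_t(\bv Y_t)=\E[\bv Y-\bv Y_t|\bv
Y_t]/t$ and $0<J(t)\le1/t$. De Bruijn's identity states that
$\frac{d}{dt}h(\bv Y_t)=nJ(t)/2$. By Costa's entropy power inequality
\cite{Costa85}, $e^{2h(\bv Y_t)/n}$ is concave in $t$. In particular,
$J$ is non--increasing.

\vspace{0.15cm}

\noindent
{\em Fact 2.} Let $\bv X$ have a finite entropy and a finite second
moment, and put
\begin{equation}
\label{eq:kappa}
\kappa(t)=\frac1n[h(\bv X)-h(\bv Y_t)].
\end{equation}
The heat flow on $\reals^n$ satisfies the dimensional evolution
variational inequality $\mathrm{EVI}_{0,n}$ of Erbar, Kuwada and Sturm
\cite{EKS15}. In our time scale, it says that the squared Wasserstein
distance $W_2^2(\bv Y_t,\bv X)$ between the two laws is locally
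absolutely continuous in $t>0$, with derivative at most
$n(1-e^{\kappa(t)})$ almost everywhere. Integrating, we see that
$\E\|\bv Y-\bv X\|^2\le nD$ implies
\begin{equation}
\label{eq:evi}
\int_0^T\left(e^{\kappa(t)}-1\right)dt\le D\qquad\mbox{for every }T>0 .
\end{equation}

\section{Lattice Embedding and Detection}
\label{sec:lattice}

\begin{proposition}
\label{pr:lattice}
For every $\lambda>0$, $D^*(\lambda)\ge De^{-2\lambda}$ and
$D^\circ(\lambda)\ge D/(1+e^\lambda)^2$. Both values are withstood even
if the attacker knows the key and has unlimited resources.
\end{proposition}

\noindent {\it Proof.} By Rogers' theorem \cite{Rogers59}, there are
lattices in $\reals^n$ with covering density $\theta_n=e^{o(n)}$. Let
$\beta=e^{-\lambda}$ and $\alpha\in(1-\beta,1]$, and scale the lattice so
that its covering radius is $\sqrt{nD}/\alpha$. The key is a shift,
uniform over a fundamental cell. Let $\bv U$ be a point of the shifted
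lattice nearest to $\bv X$, and set $\bv Y=\bv X+\alpha(\bv U-\bv X)$.
Then $\|\bv Y-\bv X\|^2\le nD$.

The detector accepts $\bv s$ if it is within $\beta\sqrt{nD}/\alpha$ of
the shifted lattice. For any fixed $\bv s$ this has probability at most
$\theta_n\beta^n$, so the scheme is admissible. Since
$\|\bv Y-\bv U\|\le(1-\alpha)\sqrt{nD}/\alpha$, every point within
$(\beta-1+\alpha)\sqrt{nD}/\alpha$ of $\bv Y$ is accepted. The choice
$\alpha=1$ gives the first claim.

For $\alpha=1-\beta^2$, this radius is $\sqrt{nD}/(1+e^\lambda)$. By the
law of large numbers, the scheme survives every
$N<[\beta^2-(1-\alpha)^2]D/\alpha^2=N^*(\lambda)$. This proves
Proposition~\ref{pr:lattice}.

\section{Simulating Gaussian Noise by Queries}
\label{sec:attack}

In this section the key is fixed, and $a:\reals^n\to[0,1]$ is an
arbitrary detector. Let
\[
\pi_t(\bv y)=\E\,a(\bv y+\sqrt t\bv Z)
\]
be the probability of acceptance after noise of power $t$.

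The basic step is the following. The attacker adds noise of power $\eta$
and then takes it off gradually, along a Brownian path. In the few
directions to which the detector is currently sensitive, however, it
takes fresh Gaussian steps instead. To the detector, taking the noise
off then looks like adding more, so the total effect is that of noise of
power $2\eta$.

We state this step for two test functions at once. An {\em evaluation}
of $f:\reals^n\to[0,1]$ at $\bv s$ is a random variable in $[0,1]$ with
mean $f(\bv s)$, generated with fresh randomness.

\begin{lemma}
\label{le:step}
For $\eta,\epsilon>0$, there is a polynomial--time procedure that makes
$O(n^3)$ evaluations of two measurable functions
$f_1,f_2:\reals^n\to[0,1]$ and maps its input to a random vector $\bv S$
with the following properties.
\begin{itemize}
\item[(a)] For every input $\bv y$ and $i=1,2$,
$|\E f_i(\bv S)-\E f_i(\bv y+\sqrt{2\eta}\bv Z)|\le\epsilon$.
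\item[(b)] For $n\ge n_0(\eta,\epsilon)$ and every random input $\bv Y$
with a finite second moment,
\[
\rms(\bv S-\bv Y)\le\int_0^\eta\sqrt{J(t)}\,dt+\epsilon .
\]
\end{itemize}
\end{lemma}

\noindent {\it Proof.} Set
\[
\tau=\min\Big\{\frac\eta2,\frac{\epsilon^2}8\Big\},\quad
m=\Big\lceil\frac{2n\eta^2}{\tau^2\epsilon}\Big\rceil,\quad
M=\Big\lceil\Big(\frac{2n\eta}{\tau\epsilon}\Big)^2\Big\rceil,\quad
\omega=\frac{\eta-\tau}m,\quad t_j=\eta-j\omega ,
\]
so that $t_0=\eta$ and $t_m=\tau$. Let
$\phi_{i,j}(\bv s)=\E f_i(\bv s+\sqrt{t_j}\bv Z)$. Differentiating the
Gaussian kernel gives
\begin{equation}
\label{eq:grad}
\nabla\phi_{i,j}(\bv s)=
\frac{\E[f_i(\bv s+\sqrt{t_j}\bv Z)\bv Z]}{\sqrt{t_j}},\qquad
\|\nabla^2\phi_{i,j}\|_{\rm op}\le\frac1\tau .
\end{equation}

The procedure samples a standard Brownian motion $\bv B$ at the times
$t_j$, and puts $\bv\xi_j=\bv Y+\bv B_{t_j}$,
$\bv\Delta_j=\bv\xi_{j+1}-\bv\xi_j$ and $\bv S_0=\bv\xi_0$. At step
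$j=0,\ldots,m-1$, it estimates $\nabla\phi_{i,j}(\bv S_j)$ by the average
$\bv g_{i,j}$ of $M$ independent samples of the expression in
(\ref{eq:grad}), each using one evaluation of $f_i$. Thus
\begin{equation}
\label{eq:est}
\E\|\bv g_{i,j}-\nabla\phi_{i,j}(\bv S_j)\|^2\le\frac n{M\tau}.
\end{equation}
With $\Pi_j$ the orthogonal projection onto the span of $\bv g_{1,j}$ and
$\bv g_{2,j}$, it then sets
\begin{equation}
\label{eq:update}
\bv S_{j+1}=\bv S_j+(I-\Pi_j)\bv\Delta_j+\sqrt\omega\,\Pi_j\bv Z_j .
\end{equation}
The output is $\bv S=\bv S_m+\sqrt\tau\bv Z$. The number of evaluations
is $2mM=O(n^3)$.

Let $\calG_j$ be generated by $\bv\xi_0,\ldots,\bv\xi_j$, by
$\bv Z_0,\ldots,\bv Z_{j-1}$, and by the randomness used in the gradient
estimates of steps $0,\ldots,j$. Note that $\bv Y$ is not included, and
that $\bv S_j$ and $\Pi_j$ are $\calG_j$--measurable. Given $\calG_j$
{\em and} $\bv Y$, the vector $\bv\Delta_j$ is an increment of a Brownian
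bridge:
\begin{equation}
\label{eq:bridge}
\bv\Delta_j\sim{\cal N}\big(\omega\bv V_j,(\omega-\omega^2/t_j)I\big),
\qquad\bv V_j=\frac{\bv Y-\bv\xi_j}{t_j},\qquad
\E\|\bv V_j\|^2\le\frac n\tau .
\end{equation}

To prove (a), condition on $\calG_j$ and $\bv Y$. By (\ref{eq:update})
and (\ref{eq:bridge}), $\bv S_{j+1}-\bv S_j$ is Gaussian with mean
$\bv u=\omega(I-\Pi_j)\bv V_j$ and covariance
$\omega I-(\omega^2/t_j)(I-\Pi_j)$. Add to $\bv S_{j+1}$ a conditionally
independent centered Gaussian vector with covariance
$(\omega^2/t_j)(I-\Pi_j)$. By (\ref{eq:grad}), this changes the
conditional mean of $\phi_{i,j+1}$ by at most $n\omega^2/(2\tau^2)$, and
it turns that mean into $\phi_{i,j}(\bv S_j+\bv u)$. Since $\bv u$ is
orthogonal to $\bv g_{i,j}$,
\[
|\phi_{i,j}(\bv S_j+\bv u)-\phi_{i,j}(\bv S_j)|\le
\|\nabla\phi_{i,j}(\bv S_j)-\bv g_{i,j}\|\,\|\bv u\|
+\frac{\|\bv u\|^2}{2\tau}.
\]
Taking expectations, and using (\ref{eq:est}) and
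$\E\|\bv u\|^2\le n\omega^2/\tau$, we get
\[
|\E\phi_{i,j+1}(\bv S_{j+1})-\E\phi_{i,j}(\bv S_j)|\le
\frac{n\omega}{\tau\sqrt M}+\frac{n\omega^2}{\tau^2}.
\]
The sum over $j$ is at most $\epsilon$, by the choice of $m$ and $M$.
Part (a) follows, because
$\E\phi_{i,0}(\bv S_0)=\E f_i(\bv y+\sqrt{2\eta}\bv Z)$ and
$\E\phi_{i,m}(\bv S_m)=\E f_i(\bv S)$.

To prove (b), condition on $\calG_j$ alone. This $\sigma$--field is
generated by $\bv\xi_j$ together with variables independent of
$(\bv Y,\bv\xi_j)$. Hence, by Fact 1,
$\E[\bv\Delta_j|\calG_j]=\omega\bv b_j$, where
$\bv b_j=\nabla\ln p_{t_j}(\bv\xi_j)$. From (\ref{eq:update}),
\[
\bv\xi_m-\bv S_m=\sum_{j=0}^{m-1}\omega\Pi_j\bv b_j+
\sum_{j=0}^{m-1}\Pi_j(\bv\Delta_j-\omega\bv b_j-\sqrt\omega\bv Z_j).
\]
Since $J$ is non--increasing, the first sum has rms value at most
$\sum_j\omega\sqrt{J(t_j)}\le\int_0^\eta\sqrt{J(t)}\,dt$. The terms of
the second sum are martingale differences. As $\Pi_j$ has rank at most
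two, (\ref{eq:bridge}) bounds the second moment of each by
\[
\E\|\Pi_j(\bv\Delta_j-\sqrt\omega\bv Z_j)\|^2\le
\frac{n\omega^2}\tau+4\omega .
\]
The second sum therefore has second moment at most
$\tau\epsilon/2+4\eta$, and its rms value is at most $\epsilon/2$ for
large $n$. Finally,
$\bv S-\bv Y=(\bv S_m-\bv\xi_m)+(\bv B_\tau+\sqrt\tau\bv Z)$, and the
last term has rms value $\sqrt{2\tau}\le\epsilon/2$. This proves
Lemma~\ref{le:step}.

\vspace{0.15cm}

One cannot simply repeat this step. Its output does not have the law of
$\bv Y_{2\eta}$, and may have a much larger Fisher information. We
therefore nest the steps, using the second test function to preserve the
{\em distortion} of the remaining attack. To keep that function bounded,
we use the truncated metric
$\rho_c(\bv y,\bv s)=\min\{\|\bv y-\bv s\|/\sqrt n,\,c\}$.

\begin{theorem}
\label{th:simulate}
For $\eta,\epsilon,c>0$ and an integer $k\ge0$, there is a
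polynomial--time attack $A_k$, making $O(n^{3k})$ queries, such that for
every detector $a$:
\begin{itemize}
\item[(a)] $|\E\,a(A_k(\bv y))-\pi_{2k\eta}(\bv y)|\le\epsilon$ for every
$\bv y$.
\item[(b)] For $n\ge n_0(\eta,\epsilon,c,k)$ and every $\bv Y$ with a
finite second moment,
\begin{equation}
\label{eq:sum}
\left[\E\rho_c(\bv Y,A_k(\bv Y))^2\right]^{1/2}\le
\sum_{i=0}^{k-1}\int_{2i\eta}^{(2i+1)\eta}\sqrt{J(t)}\,dt+\epsilon .
\end{equation}
\end{itemize}
For $k\ge1$, the sum in (\ref{eq:sum}) is at most
\begin{equation}
\label{eq:length}
2\sqrt\eta+\frac12\int_0^{2(k-1)\eta}\sqrt{J(t)}\,dt .
\end{equation}
\end{theorem}

\noindent {\it Proof.} We use induction on $k$, with $A_0$ the identity.
For $k\ge1$, choose $\epsilon'>0$ with
$2\epsilon'+c\sqrt{\epsilon'}\le\epsilon$, take $A_{k-1}$ with accuracy
$\epsilon'$, and define
\[
f_1(\bv s)=\E\,a(A_{k-1}(\bv s)),\qquad
f_2(\bv s)=c^{-2}\,\E\rho_c(\bv s,A_{k-1}(\bv s))^2 .
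\]
One run of $A_{k-1}$ and one further query provide an evaluation of
either function. The attack $A_k$ applies Lemma~\ref{le:step} to these
functions, with accuracy $\epsilon'$, and then runs $A_{k-1}$ on the
result $\bv S$.

By Lemma~\ref{le:step}(a), $\E\,a(A_k(\bv y))=\E f_1(\bv S)$ is within
$\epsilon'$ of $\E f_1(\bv y+\sqrt{2\eta}\bv Z)$. By induction, the
latter is within $\epsilon'$ of
$\E\pi_{2(k-1)\eta}(\bv y+\sqrt{2\eta}\bv Z)=\pi_{2k\eta}(\bv y)$. This
gives (a).

By the triangle inequality and both parts of Lemma~\ref{le:step}, the
left side of (\ref{eq:sum}) is at most
\[
\rms(\bv S-\bv Y)+c\sqrt{\E f_2(\bv S)}\le
\int_0^\eta\sqrt{J(t)}\,dt+\epsilon'
+c\sqrt{\E f_2(\bv Y_{2\eta})}+c\sqrt{\epsilon'} .
\]
The term $c\sqrt{\E f_2(\bv Y_{2\eta})}$ is bounded by the induction
hypothesis for the input $\bv Y_{2\eta}$, whose Fisher information at
time $t$ is $J(2\eta+t)$. This gives (b).

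Finally, the term $i=0$ in (\ref{eq:sum}) is at most $2\sqrt\eta$,
because $J(t)\le1/t$. For $i\ge1$, monotonicity bounds the $i$--th term by
$\eta\sqrt{J(2i\eta)}\le\frac12\int_{2(i-1)\eta}^{2i\eta}\sqrt{J(t)}\,dt$.
This proves Theorem~\ref{th:simulate}.

\section{The Distortion Needed for Removal}
\label{sec:distortion}

We now bound (\ref{eq:length}) up to the noise level at which the
watermark disappears. The first lemma shows that a noisy signal which is
still accepted must have an entropy deficit of nearly $n\lambda$. The
second shows how such a deficit constrains the length of the heat flow.

\begin{lemma}
\label{le:deficit}
Let $\bv X$ be $\sigma$--smooth, let $\|\bv Y-\bv X\|^2\le nD$, and let
$\E\,a(\bv X)\le e^{-n\lambda_1}$. Let $t>0$, and let $\calE$ be an
event of probability at least $p>0$ on which
$\pi_t(\bv Y)\ge\delta>0$. Define $\kappa$ by (\ref{eq:kappa}) for the
conditional law of $(\bv X,\bv Y)$ given $\calE$. Then
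\[
\kappa(t)\ge\lambda_1-\frac{\sqrt D}\sigma-\frac{D+t}{2\sigma^2}
-O(n^{-1/2}),
\]
where the implied constant depends only on $D,\sigma,t,p,\delta$.
\end{lemma}

\noindent {\it Proof.} Let $q$ be the unconditional density of
$\bv X=\bv X_0+\bv G$, and let $F=-\ln q$. Direct differentiation gives
\[
\nabla F(\bv X)=\sigma^{-2}\E[\bv G|\bv X],\qquad
\nabla^2F(\bv X)=\sigma^{-2}I-\sigma^{-4}\mathrm{Cov}(\bv G|\bv X)
\preceq\sigma^{-2}I .
\]
Write $\E'$ for expectation given $\calE$, and let $p_t$ be the density
of $\bv Y_t$ given $\calE$. Define
\[
\ell=\ln p_t(\bv Y_t)+F(\bv X)+\langle\nabla F(\bv X),\bv Y_t-\bv
X\rangle+\frac{\|\bv Y_t-\bv X\|^2}{2\sigma^2},\qquad
w=\frac{a(\bv Y_t)}{\pi_t(\bv Y)} .
\]
The Hessian bound gives $e^{-\ell}\le q(\bv Y_t)/p_t(\bv Y_t)$. Moreover,
$0\le w\le1/\delta$ and $\E'[w|\bv X,\bv Y]=1$. By Jensen's inequality,
\begin{equation}
\label{eq:jensen}
e^{-\E'[w\ell]}\le\E'[we^{-\ell}]\le
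\frac1\delta\int a(\bv s)q(\bv s)\,d\bv s\le\frac{e^{-n\lambda_1}}\delta .
\end{equation}

Next we remove the weight $w$. The Gaussian Poincar\'e inequality,
applied to the noise with $(\bv X,\bv Y)$ fixed, gives
\[
\E'\,\mathrm{Var}(\ell|\bv X,\bv Y)\le
t\,\E'\Big\|\nabla\ln p_t(\bv Y_t)+\nabla F(\bv X)+
\frac{\bv Y_t-\bv X}{\sigma^2}\Big\|^2=O(n),
\]
since the three vectors have second moments at most $n/t$,
$n/(p\sigma^2)$ and $n(D+t)/\sigma^4$. The conditional variance of $w$ is
at most $1/\delta$, so the Cauchy--Schwarz inequality yields
$|\E'[w\ell]-\E'\ell|=O(\sqrt n)$. Together with (\ref{eq:jensen}),
\begin{equation}
\label{eq:lower}
\E'\ell\ge n\lambda_1-O(\sqrt n).
\end{equation}

It remains to bound $\E'\ell$ from above. Given $\calE$, the host has a
density at most $q/p$ and a finite second moment. Its entropy
$h(\bv X|\calE)$ is therefore finite, and
$\E'F(\bv X)\le h(\bv X|\calE)+\ln(1/p)$. The random variable
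$\E[\,\|\bv G\|\,|\bv X]$ has unconditional mean at most $\sigma\sqrt n$
and variance at most $\sigma^2$. Hence
$\E'\|\nabla F(\bv X)\|\le(\sqrt n+p^{-1/2})/\sigma$. As the noise has
zero mean and $\|\bv Y-\bv X\|\le\sqrt{nD}$, we obtain
\[
\E'\ell\le n\kappa(t)+\frac{n\sqrt D}\sigma+\frac{n(D+t)}{2\sigma^2}
+O(\sqrt n).
\]
Comparison with (\ref{eq:lower}) proves Lemma~\ref{le:deficit}.

\vspace{0.15cm}

For $\beta\in(0,1)$ and $N\ge0$, let $\calR(\beta,N)$ be the set of
non--decreasing functions $r:(0,1)\to[0,\infty)$ such that
\begin{equation}
\label{eq:constraints}
\int_0^12(1-u)r(u)^2du\le D,\qquad\int_0^\beta2u\,r(u)^2du\ge N .
\end{equation}
Define
\[
L(\beta,N)=\sup_{r\in\calR(\beta,N)}\int_0^\beta r(u)\,du ,
\]
with the value zero if the set is empty. By the first constraint,
$L(\beta,N)^2\le D/(2-2\beta)$.

\begin{lemma}
\label{le:profile}
In the setting of Fact 2, suppose that $\E\|\bv Y-\bv X\|^2\le nD$ and
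$\kappa(T)\ge\mu>0$ for some $T>0$. Then $\calR(e^{-\mu},T)$ is
non--empty, and $\frac12\int_0^T\sqrt{J(t)}\,dt\le L(e^{-\mu},T)$.
\end{lemma}

\noindent {\it Proof.} Let $u(t)=e^{-\kappa(t)}$. By Fact 1, $u$ increases
strictly from $u(0+)\ge0$ to infinity, $u^2$ is concave, and
$(u^2)'=Ju^2$. Define $r$ by $r(u(t))=[(u^2)'(t)]^{-1/2}$, and put $r=0$
on $(0,u(0+)]$. Concavity makes $r$ non--decreasing. In the variable $u$,
\[
dt=2u\,r^2du,\qquad(e^\kappa-1)\,dt=2(1-u)r^2du,\qquad
\tfrac12\sqrt J\,dt=r\,du .
\]
Inequality (\ref{eq:evi}), taken up to the time at which $u=1$, is the
first constraint in (\ref{eq:constraints}). Since $u(T)\le e^{-\mu}$, the
second constraint holds with $N=T$, and
$\frac12\int_0^T\sqrt J\,dt\le\int_0^{e^{-\mu}}r\,du$. This proves
Lemma~\ref{le:profile}.

\begin{theorem}
\label{th:attack}
Let $0<\mu<\lambda$ and $\epsilon>0$. There are a number $\sigma$ and a
polynomial--time attack, depending only on $D,\lambda,\mu,\epsilon$, with
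the following property. Consider any scheme and any sequence of
$\sigma$--smooth hosts on which $E_{fp}\ge\lambda$. Let $N=0$, or let
$N\in(0,N^*(\lambda)]$ be a noise power that the scheme survives on these
hosts. Then the output $\bv S$ satisfies
\[
\limsup_{n\to\infty}\E\,a_K(\bv S)\le\epsilon,\qquad
\limsup_{n\to\infty}\frac1n\E\|\bv S-\bv Y\|^2\le
L(e^{-\mu},N)^2+\epsilon .
\]
\end{theorem}

\noindent {\it Proof.} Fix $\lambda_1\in(\mu,\lambda)$, and choose
$\sigma$ so large that
\begin{equation}
\label{eq:sigma}
\lambda_1-\frac{\sqrt D}\sigma-\frac{D+D/\mu}{2\sigma^2}>\mu .
\end{equation}
The parameters $c$, $\eta$ and $\delta<1/4$ will be chosen at the end.
For small $\eta$, there is an integer $\bar k\ge1$ with
\begin{equation}
\label{eq:kbar}
\frac D{e^\mu-1}<2\bar k\eta\le\frac D\mu .
\end{equation}

The attacker estimates each of $\pi_{2k\eta}(\bv Y)$,
$k=0,\ldots,\bar k$, from $n$ noisy queries. Let $\hat k$ be the least
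$k$ whose estimate is at most $2\delta$, and let $\hat k=\bar k+1$ if
there is none. If $\hat k\le\bar k$, the attacker runs the attack
$A_{\hat k}$ of Theorem~\ref{th:simulate} with accuracy $\delta$. It
outputs the result if that is within $c\sqrt n$ of $\bv Y$. In all other
cases it outputs $\bv Y$.

Let $\calE$ be the event that $\E[a_K(\bv X)|K]\le e^{-n\lambda_1}$, that
all the estimates are accurate to within $\delta$, and, if $N>0$, that
$\pi_N(\bv Y)\ge\delta$. The inequalities of Markov and Hoeffding give
$\Pr\{\calE\}\to1$. Fix a key that satisfies the first condition, and put
$\calE_k=\calE\cap\{\hat k=k\}$. Call $k$ {\em heavy} if $\calE_k$ has
probability at least $\delta/(\bar k+2)$ given the key. The events
$\calE_k$ with $k$ not heavy have total probability at most $\delta$.

Let $k$ be heavy, and define $\kappa$ and $J$ for the law of
$(\bv X,\bv Y)$ given the key and $\calE_k$. If $k\ge2$, then
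$\pi_T(\bv Y)\ge\delta$ on $\calE_k$ for $T=\max\{N,2(k-1)\eta\}$. Also
$T\le D/\mu$, by (\ref{eq:kbar}) and because
$N^*(\lambda)\le D/(2\lambda)$. Lemma~\ref{le:deficit} and
(\ref{eq:sigma}) now give $\kappa(T)\ge\mu$ for all large $n$, uniformly
in the key. As $\kappa$ is decreasing, (\ref{eq:evi}) yields
$T\le D/(e^\mu-1)$. In view of (\ref{eq:kbar}), $\bar k+1$ is not heavy.
For heavy $k$ with $2\le k\le\bar k$, Lemma~\ref{le:profile} gives
\[
\frac12\int_0^{2(k-1)\eta}\sqrt{J(t)}\,dt\le L(e^{-\mu},T)\le
L(e^{-\mu},N).
\]

The attack $A_k$ uses fresh randomness, so Theorem~\ref{th:simulate}
applies to the conditional law. For every heavy $k$, including $k=0$ and
$k=1$, it shows that the conditional mean of
$\rho_c(\bv Y,A_k(\bv Y))^2$ is at most $b^2$, where
\[
b=L(e^{-\mu},N)+2\sqrt\eta+\delta .
\]
Hence $A_k(\bv Y)$ is discarded with conditional probability at most
$b^2/c^2$. On $\calE_k$ we have $\pi_{2k\eta}(\bv Y)\le3\delta$, so
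$A_k(\bv Y)$ is accepted with conditional probability at most $4\delta$.
Averaging over $k$ and the key,
\[
\E\,a_K(\bv S)\le5\delta+\frac{b^2}{c^2}+o(1),\qquad
\frac1n\E\|\bv S-\bv Y\|^2\le b^2+c^2\delta+o(1).
\]
Since $L(e^{-\mu},N)$ is bounded uniformly in $N$, it suffices to take $c$
large and then $\eta$ and $\delta$ small. This proves
Theorem~\ref{th:attack}.

\vspace{0.15cm}

A white Gaussian host of variance at least $\sigma^2$ is
$\sigma$--smooth. By Markov's inequality, the attack succeeds within
distortion $D_a$ with asymptotic probability at least
$1-\epsilon-[L(e^{-\mu},N)^2+\epsilon]/D_a$. Letting $\epsilon\to0$, we
conclude that if an admissible scheme universally withstands $D_a$, then
\begin{equation}
\label{eq:converse}
D_a\le L(e^{-\mu},N)^2
\end{equation}
for every $\mu\in(0,\lambda)$. Here $N$ may be zero, or any noise power
up to $N^*(\lambda)$ that the scheme universally survives.

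\section{The Optimum Robustness}
\label{sec:optimum}

The main results now follow by solving the variational problem that
defines $L$.

\begin{theorem}
\label{th:main}
For $\lambda\ge\ln2$,
\[
D^*(\lambda)=De^{-2\lambda}.
\]
For $0<\lambda<\ln2$,
\[
De^{-2\lambda}\le D^*(\lambda)\le
D\left[\frac14-\frac12\ln\left(2-2e^{-\lambda}\right)\right].
\]
\end{theorem}

\noindent {\it Proof.} The lower bounds are in
Proposition~\ref{pr:lattice}. For the upper bounds, let $\psi\ge0$ be any
function on $(0,1)$ such that
\begin{equation}
\label{eq:tail}
\int_v^1\psi(u)\,du\ge\beta-v\qquad\mbox{for all }v\in[0,1].
\end{equation}
Every level set $\{r>x\}$ of a function $r\in\calR(\beta,0)$ is an
interval ending at $1$, or is empty. Integrating (\ref{eq:tail}) over the
levels gives $\int_0^\beta r\,du\le\int_0^1r\psi\,du$. The
Cauchy--Schwarz inequality and (\ref{eq:constraints}) then yield
\begin{equation}
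\label{eq:dual}
L(\beta,0)^2\le D\int_0^1\frac{\psi(u)^2}{2(1-u)}\,du .
\end{equation}

If $\beta\le1/2$, take $\psi(u)=2\beta(1-u)$. Condition (\ref{eq:tail})
holds because $\beta(1-v)^2\ge\beta-2\beta v\ge\beta-v$. The integral in
(\ref{eq:dual}) equals $\beta^2$.

If $\beta>1/2$, take $\psi(u)=\min\{1,(1-u)/(2-2\beta)\}$. For
$v\ge2\beta-1$, condition (\ref{eq:tail}) reads
\[
\frac{(1-v)^2}{4(1-\beta)}+(1-\beta)\ge1-v ,
\]
which is the inequality of arithmetic and geometric means. Equality holds
at $v=2\beta-1$, and hence (\ref{eq:tail}) is an equality for all smaller
$v$. The integral in (\ref{eq:dual}) equals
$\frac14-\frac12\ln(2-2\beta)$.

The two expressions agree at $\beta=1/2$, so the resulting bound is
continuous in $\beta$. Letting $\mu\uparrow\lambda$ in
(\ref{eq:converse}), with $N=0$, proves Theorem~\ref{th:main}.

\begin{theorem}
\label{th:costa}
For every $\lambda>0$, no admissible scheme universally survives a noise
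power larger than $N^*(\lambda)$, and
\[
D^\circ(\lambda)=\frac D{(1+e^\lambda)^2}.
\]
\end{theorem}

\noindent {\it Proof.} Let $r\in\calR(\beta,N)$, and let $\bar r$ be its
left limit at $\beta$. There is a measure $\nu$ on $[0,\beta)$, of total
mass $\bar r^2$, such that $r(u)^2=\nu([0,u])$ for almost every
$u<\beta$. Since $r\ge\bar r$ on $[\beta,1)$, the constraints
(\ref{eq:constraints}) and Fubini's theorem give
\[
\int(1-v)^2\nu(dv)\le D,\qquad\int(\beta^2-v^2)\,\nu(dv)\ge N .
\]
By the identity
$\beta^2(1-v)^2-(1-\beta^2)(\beta^2-v^2)=(v-\beta^2)^2$, it follows that
\begin{equation}
\label{eq:gamma}
\int(v-\beta^2)^2\nu(dv)\le\gamma\triangleq\beta^2D-(1-\beta^2)N .
\end{equation}
In particular, $\calR(\beta,N)$ is empty if $\gamma<0$.

Suppose that an admissible scheme universally survives $N>0$, and let
$0<\mu<\lambda_1<\lambda$. For any host variance and large $n$, there is a
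key with false--positive probability at most $e^{-n\lambda_1}$ for which
$\pi_N(\bv Y)\ge1/2$ with probability at least $1/2$. If the variance is
large enough, Lemma~\ref{le:deficit} gives $\kappa(N)\ge\mu$. By
Lemma~\ref{le:profile}, $\calR(e^{-\mu},N)$ is non--empty, and so
$N\le N^*(\mu)$. Letting $\mu\uparrow\lambda$ gives the first assertion.

We now bound $L$. Writing $1-\beta^2=(1-v)+(v-\beta^2)$ and applying
Minkowski's inequality in $L^2(\nu)$, we get
\[
(1-\beta^2)\bar r\le\sqrt D+\sqrt\gamma .
\]
For almost every $u<\beta^2$, (\ref{eq:gamma}) gives
$r(u)\le\sqrt\gamma/(\beta^2-u)$. As $r(u)\le\bar r$ too, $r(u)$ is at
most the geometric mean of these two bounds. Therefore
\[
\int_0^\beta r\,du\le
\int_0^{\beta^2}\Big(\frac{\bar r\sqrt\gamma}{\beta^2-u}\Big)^{1/2}du
+(\beta-\beta^2)\bar r ,
\]
and hence
\begin{equation}
\label{eq:stable}
L(\beta,N)\le\frac{\beta(\sqrt D+\sqrt\gamma)}{1+\beta}
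+2\beta\gamma^{1/4}\Big(\frac{\sqrt D+\sqrt\gamma}{1-\beta^2}\Big)^{1/2}.
\end{equation}
For a noise--optimum scheme, we may let $\mu\uparrow\lambda$ and
$N\uparrow N^*(\lambda)$ in (\ref{eq:converse}). Then $\gamma\to0$, and
(\ref{eq:stable}) gives $D_a\le D/(1+e^\lambda)^2$. Together with
Proposition~\ref{pr:lattice}, this proves Theorem~\ref{th:costa}.

\subsection{Discussion}

In both exact results, the optimum is attained by a scheme whose key can
be published. Within these regimes, no secret distortion of the decision
boundary, and no randomization of the decisions, can improve on a union
of balls. Such devices may still make an attack much slower. The degree
of our polynomial grows as $\epsilon$ decreases, and we do not claim that
the nested attack is practical.

The function $r$ has a geometrical meaning. For a Gaussian cloud of
variance $v$ at the center of a cell of radius $\sqrt n\,\bar r$, the
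quantity $u=e^{-\kappa}$ is the ratio $\sqrt{v+t}/\bar r$ of the two
radii, and $r$ is the constant $\bar r$. The extremal functions in the
two exact results are a constant and a step at $\beta^2$. They correspond
to the two lattice schemes of Section~\ref{sec:lattice}.

The two kinds of robustness are in conflict. For every $\lambda$, a
noise--optimum scheme loses a factor of at least $(1+e^{-\lambda})^2$
against queries, compared with plain QIM. Inequalities
(\ref{eq:converse}) and (\ref{eq:stable}) quantify the loss for schemes
that are only nearly noise--optimum.

Theorem~\ref{th:main} also has a consequence for multi--bit watermarking.
There the embedder receives one of $\lceil e^{nR}\rceil$ equiprobable
messages, and a blind, memoryless decoder outputs a message or an
erasure. Call $R$ {\em achievable} if, universally and for every attacker
making polynomially many decoder queries, the probability that
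$\|\bv S-\bv Y\|^2\le nD_a$ and $\bv S$ is not decoded correctly tends to
zero.

\begin{corollary}
\label{co:capacity}
For $0<D_a\le D/4$, the supremum of the achievable rates is
$\frac12\ln(D/D_a)$.
\end{corollary}

\noindent {\it Proof.} Suppose that some $R>\frac12\ln(D/D_a)\ge\ln2$ is
achievable. Regard the message as part of the key, and accept a signal if
it is decoded to that message. This one--bit scheme is admissible with
$\lambda=R$. A multi--bit attacker can simulate its detector, because
decoding $\bv Y$ reveals the message with probability tending to one. The
one--bit scheme thus universally withstands $D_a>De^{-2R}$, contrary to
Theorem~\ref{th:main}.

Now let $R<\frac12\ln(D/D_a)$. Use the lattice of
Section~\ref{sec:lattice} with $\alpha=1$, and an independent shift for
each message. The decoder outputs a message if its lattice is the only
one within $\sqrt{nD_a}$ of the signal. Run the attacker against a
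decoder that ignores the wrong messages, and therefore never fails within
distortion $D_a$. The queries and the output are then independent of the
wrong shifts. Each of these points is within $\sqrt{nD_a}$ of a wrong
lattice with probability at most $e^{nR}\theta_n(D_a/D)^{n/2}$, which is
exponentially small. With probability tending to one, the true decoder
therefore gives the same answers. This proves
Corollary~\ref{co:capacity}.

\vspace{0.15cm}

Without queries, the capacity of the Gaussian watermarking game tends to
$\frac12\ln(1+D/D_a)$ as the host variance grows \cite{Cohen02}. In the
range of Corollary~\ref{co:capacity}, access to the decoder removes
exactly the term $1$ inside the logarithm.

\subsection{Numerical Results}

Table~\ref{tab:values} evaluates the formulas above. The ratio between the
two bounds of Theorem~\ref{th:main} decreases to one as $\lambda$
increases to $\ln2$. It is about $1.2$ dB at $\lambda=0.1$, and just
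under $0.23$ dB at $\lambda=0.3$. At $\lambda=0.01$, a scheme can survive
noise of about $49.5$ times the embedding distortion, but a scheme that
attains this limit cannot withstand a sensitivity attack with a quarter
of the embedding distortion.

\begin{table}[ht]
\caption{Robustness, in units of the embedding distortion $D$.}
\label{tab:values}
\centering
\begin{tabular}{c|c|c|c|c}
$\lambda$ & $N^*(\lambda)$ & upper bound on $D^*(\lambda)$ &
lower bound on $D^*(\lambda)$ & $D^\circ(\lambda)$\\ \hline
$0.01$ & $49.50$ & $2.209$ & $0.980$ & $0.248$\\
$0.1$ & $4.517$ & $1.080$ & $0.819$ & $0.226$\\
$0.3$ & $1.216$ & $0.579$ & $0.549$ & $0.181$\\
$0.5$ & $0.582$ & $0.370$ & $0.368$ & $0.143$\\
$\ln2$ & $0.333$ & $0.250$ & $0.250$ & $0.111$\\
$1$ & $0.157$ & $0.135$ & $0.135$ & $0.072$
\end{tabular}
\end{table}

\section{The Non--Blind Case}
\label{sec:private}

The host is a rejected point within distortion $D$ of the watermarked
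signal, so one might suspect that a cheap attack can always be found.
This is false if the detector knows the host. The hypercone of
\cite{Merhav08,CMB08}, with its apex moved to the host, can then be hidden
behind a sphere.

\begin{proposition}
\label{pr:private}
Let $0<D_a<N^*(\lambda)$. If the detector knows the host, there is a
scheme that withstands $D_a$ on white Gaussian hosts of all sufficiently
large variances. It accepts any signal independent of the key given the
host with probability at most $e^{-(n-1)\lambda}$.
\end{proposition}

\noindent {\it Proof.} Let the key $\bv W$ be uniform on the sphere of
radius $\sqrt{nD}$, let $\bv Y=\bv X+\bv W$, and let
$\varphi=\arcsin(e^{-\lambda})$. The detector accepts $\bv s\ne\bv X$ if
$\|\bv s-\bv Y\|^2\le nD_a$ and the angle between $\bv s-\bv X$ and
$\bv W$ is at most $\varphi$. A spherical cap of half angle $\varphi$ has
normalized area at most $\sin^{n-1}\varphi$, which gives the
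false--positive bound.

Since $D_a<D\tan^2\varphi$, there is $\zeta\in(0,D)$ with
$\sqrt{DD_a}/(D-\zeta)\le\tan\varphi$. A point $\bv Y+\bv z$ with
$\|\bv z\|^2\le nD_a$ is then accepted whenever
$|\langle\bv z,\bv W\rangle|\le n\zeta$.

Run the attacker against a detector that checks only the distance to
$\bv Y$. Its queries and its output are then independent of $\bv W$ given
$\bv Y$. Given $\bv Y=\bv y$, the density of $\bv W$ with respect to the
uniform law is proportional to $e^{\langle\bv y,\bv w\rangle/\sigma_X^2}$,
with a normalizing constant of at least one. For large $\sigma_X$, we have
$\|\bv Y\|\le2\sigma_X\sqrt n$ with probability tending to one, and the
density is then at most $e^{2n\sqrt D/\sigma_X}$. By concentration on the
sphere, each submitted point in the ball violates
$|\langle\bv z,\bv W\rangle|\le n\zeta$ with conditional probability at
most
\[
2\exp\left\{-n\left(\frac{\zeta^2}{2DD_a}-\frac{2\sqrt
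D}{\sigma_X}\right)\right\}.
\]
This is exponentially small for large $\sigma_X$. By the union bound, the
two detectors agree on all the queries and on the output with probability
tending to one. This proves Proposition~\ref{pr:private}.

\vspace{0.15cm}

For strong hosts, a non--blind detector thus keeps the robustness
(\ref{eq:costa}) under queries, whereas a blind one does not. The loss in
Theorems~\ref{th:main} and \ref{th:costa} is a form of host interference
that side--informed embedding cannot remove.

\section{Conclusions}
\label{sec:conclusions}

We gave a sensitivity attack that applies to every blind, memoryless
detector. For schemes that are universal in the host variance, it yields
the exact optimum robustness in two regimes: $De^{-2\lambda}$ over all
schemes when $\lambda\ge\ln2$, and $D/(1+e^\lambda)^2$ over noise--optimum
schemes for every $\lambda>0$. Lattice schemes with a public key attain
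both values.

The main open problem is to determine $D^*(\lambda)$ for $\lambda<\ln2$.
We conjecture that it is still $De^{-2\lambda}$. Our evaluation of
$L(\beta,0)$ cannot be improved, since a multiple of
$\psi(u)/(1-u)$ attains it. Closing the gap will therefore require a
different attack, or an analysis that bounds the displacement more tightly
than by the length of the path. Other open questions concern the exact
limits at a fixed host variance, the least number of queries needed, and
detectors with memory.

\end{document}
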